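\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Open Question}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Baire}{\N^\N}
\newcommand{\Cantor}{\{0,1\}^\N}
\newcommand{\Nash}{\mathrm{Nash}}
\newcommand{\aouc}{\mathrm{AoUC}_{[0,1]}}
\newcommand{\leqW}{\leq_{\mathrm{W}}}
\newcommand{\leqsW}{\leq_{\mathrm{sW}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\st}{\operatorname{start}}

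\title{The Weihrauch degrees of semialgebraic classes of zero-sum games:\\ universality and undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can one decide which of two equilibrium problems is the more non-computable? Let the real payoffs of a finite game range over a compact set described by polynomial inequalities with rational coefficients. Finding a Nash equilibrium is then a problem definable in the real field, so Tarski's theorem suggests a positive answer. We show that the answer is negative. This holds already for two-player zero-sum games of one fixed (large) size, and for problems that a single robust division solves. Weihrauch reducibility between these problems is a universal $\Sigma^0_3$ preorder, and its continuous version is a universal $\Sigma^1_1$ preorder. Moreover, every uniformly given sequence of problems with effectively compact graphs has a copy among them with the same reductions, relative to all oracles at once. Two such equilibrium problems can be continuously equivalent without being equivalent relative to any hyperarithmetical oracle. We deduce that the theory of the ordered field of reals in computable analysis, that is, under function realizability, is many-one equivalent to true second-order arithmetic.

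\medskip
\noindent ACM classification: Theory of computation--Computability; Theory of computation--Constructive mathematics
\end{abstract}

\section{Introduction}
Is there an algorithm that reads descriptions of two classes of games, and tells us whether the ability to solve the second class suffices for solving the first? With real payoffs, finding a Nash equilibrium is not computable, and the established way to compare such tasks is Weihrauch reducibility. Pauly \cite{pauly} located two-player games at the degree $\aouc^*$ of finitely many parallel robust divisions. Crook and Pauly \cite{crook} placed multiplayer games between $\aouc^*$ and its sequential counterpart $\aouc^\diamond$. They asked which of these reductions are strict, recalled a similar gap for Gaussian elimination, and remarked that few techniques are available for such questions.

There is a natural candidate for a general technique. Once the size of the input is fixed, these problems are semialgebraic. Cylindrical algebraic decomposition decides every first-order question about them, and Crook and Pauly show that much of it survives when equality of reals cannot be tested. The known obstructions to reductions between them are also all topological. One might therefore hope that Weihrauch reducibility between semialgebraic problems is decidable, and that it agrees with continuous Weihrauch reducibility.

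We refute both hopes, using only zero-sum matrix games of a fixed size whose payoffs are restricted to a compact semialgebraic set. We also determine exactly how much can go wrong. A pattern of reductions, including its dependence on an oracle, occurs in a computable sequence of such classes if and only if it occurs in a uniformly given sequence of arbitrary problems with effectively compact graphs. In this respect, being semialgebraic imposes no restriction beyond effective compactness.

The same construction determines the computable content of Tarski's theorem. Read a sentence about the ordered field $\R$ as asking for an algorithm, so that existential quantifiers and disjunctions need computable witnesses. Classical truth of such sentences is decidable. We show that their computable truth is as complicated as truth in second-order arithmetic.

\section{Decision Procedures \& Constructive Real Algebra}
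The theory of the real field is decidable by Tarski's theorem \cite{tarski}. Its intuitionistic relatives are known to behave differently. Gabbay \cite{gabbay} proved undecidability for an intuitionistic axiomatic theory of real closed fields. Erd\'elyi-Szab\'o proved that the real algebra of Scott's topological model is undecidable \cite{es1}, and later encoded true second-order arithmetic in the real algebra of a class of models of intuitionistic analysis \cite{es2}. These are the closest precedents for our Theorem \ref{theo:tarski}. They concern other semantics than the realizability interpretation behind computable analysis, and we do not use their encodings.

For Weihrauch degrees, Hertling described the continuous degrees of certain discretely valued problems by labelled forests (see \cite{hertling}). Kudinov, Selivanov and Zhukov \cite{ksz} used such descriptions to prove that some initial segments have undecidable first-order theories. In that setting a single comparison between finite forests is decidable, whereas our results concern single comparisons. Dzhafarov and Goh \cite{dg} relate reductions between finite combinatorial problems to finite configurations. They use the fact that a reduction from an all-or-unique problem produces instances without common solutions, and Proposition \ref{prop:extract} is a metric version of that idea.

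Universality theorems for games go back to Bubelis \cite{bubelis} and Datta \cite{datta}. They describe the equilibria of an individual game, and need at least three players. Each of our games has just a polytope of optimal strategies. All the complexity lies in how the polytopes of different games intersect.

We also borrow some standard devices. Attaching a finite graph to control homomorphisms is a common technique \cite{hn}, and recurring computations are Harel's source of $\Sigma^1_1$-hardness \cite{harel}. Representing preorders by level-preserving maps between trees is in the spirit of Louveau and Rosendal \cite{lr}. Universal arithmetical preorders are studied in \cite{imnn}.

\section{Background on computable analysis and Weihrauch degrees}
We refer to \cite{weihrauch,bgp} for the basic notions. A name of a point in $\R^n$ is a sequence of rational vectors whose $k$-th entry is within $2^{-k}$ of the point. Norms are Euclidean. A \emph{problem} is a partial multivalued function.

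For an oracle $Z\subseteq\N$, we write $f\leqW^Z g$ if there are $Z$-computable maps $\Phi,\Psi$ as follows. If $\xi$ names an instance of $f$, then $\Phi(\xi)$ names an instance of $g$. If in addition $\nu$ names a solution of the latter, then $\Psi(\xi,\nu)$ names a solution of the former. The reduction is \emph{strong}, written $\leqsW^Z$, if $\Psi$ does not use $\xi$. We omit $Z$ when it is computable. \emph{Continuous} reducibility is reducibility relative to some oracle.

The problem $\aouc$ asks for a point in a closed set, given by negative information, that is either $[0,1]$ or a singleton. It is equivalent to \emph{robust division}, that is, to solving $bx=a$ in $[0,1]$ when $0\le a\le b$. Its degree does not change if $[0,1]$ is replaced by $[0,1]^n$ \cite[Proposition 8, Corollary 12]{kp}.

A set is \emph{effectively closed} if its complement is a computably enumerable union of basic open sets. An \emph{effectively compact problem} is one whose graph is an effectively closed subset of $[-1,1]^\N\times[-1,1]^\N$. Up to equivalence, $\mathrm{LLPO}$, robust division and Weak K\H{o}nig's Lemma are examples. We use the following standard facts, all of which relativize.

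\begin{fact}\label{fact:compact}
For subsets of, and functions between, compact rational boxes:
\begin{enumerate}
\item The image of an effectively closed set under a computable function is effectively closed.
\item Every effectively closed set is the zero set of a non-negative computable function.
\item A partial function with an effectively closed graph is computable.
\item A computable function on an effectively closed set has a total computable extension \cite{tietze}.
\item From two disjoint effectively closed sets we can compute a positive lower bound for their distance.
\end{enumerate}
\end{fact}

\begin{observation}\label{obs:damp}
Let $\phi$ be a $Z$-computable multivalued map on a set of non-zero vectors. Suppose that there is a constant $K$ with $\|y\|\le K\|x\|$ whenever $y\in\phi(x)$. Then $\phi$ remains $Z$-computable when extended by $\phi(0)=0$.
\end{observation}
\begin{proof}
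At stage $k$, search for a confirmation of $K\|x\|<2^{-k}$ or of $x\ne0$. In the first case print the approximation $0$. In the second case use the algorithm for $\phi$ for this and all later approximations.
\end{proof}

A set is \emph{semialgebraic} if it is first-order definable in $(\R,+,\cdot,<)$, and \emph{$\Q$-semialgebraic} if no parameters are needed. Such sets are given by their defining formulas. By Tarski's theorem it is decidable whether a $\Q$-semialgebraic set is compact. If it is, then it is effectively closed, and we can compute a bound for it, uniformly in the formula.

Let $\Delta_m$ be the simplex of probability vectors in $\R^m$. A \emph{zero-sum game} is a matrix $M\in\R^{m\times n}$. The row player picks $y\in\Delta_m$ to maximize $y^{T}Mz$, and the column player picks $z\in\Delta_n$ to minimize it. The Nash equilibria are exactly the pairs of optimal strategies. For $S\subseteq\R^{m\times n}$, the problem $\Nash_S$ receives some $M\in S$ and returns a Nash equilibrium of $M$. A \emph{class} is a non-empty compact $\Q$-semialgebraic set of zero-sum games of one size.

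\section{Overview of the results}
Let $(P_{ij})_{i,j\in\N}$ be a uniformly effectively closed family of subsets of $\Baire$. For an oracle $Z$, let $\preceq_Z$ be the reflexive and transitive closure of
\[\{(i,j)\mid P_{ij}\text{ has a $Z$-computable element}\}.\]
Our main result says that classes of games realize all these relations.

\begin{theorem}[Proven in Subsection \ref{subsec:machines}]\label{theo:main}
There are $m,n\in\N$ with the following property. For every uniformly effectively closed family $(P_{ij})$ there is a computable sequence $S_0,S_1,\ldots$ of classes of $m\times n$ zero-sum games such that for all $i,j$ and every oracle $Z$,
\[\Nash_{S_i}\leqW^Z\Nash_{S_j}\iff\Nash_{S_i}\leqsW^Z\Nash_{S_j}\iff i\preceq_Z j .\]
Moreover, $\Nash_{S_i}\leqW\aouc$ for all $i$.
\end{theorem}

Conversely, reducibility in a uniformly effectively compact sequence of problems always has the form $\preceq_Z$ (Lemma \ref{lem:upper}). Thus Theorem \ref{theo:main} is an exact characterization, and we obtain:

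\begin{theorem}[Proven in Section \ref{sec:consequences}]\label{theo:universal}
For every uniformly effectively compact sequence of problems $(f_i)$ there is a computable sequence $(S_i)$ of classes of $m\times n$ zero-sum games such that for all $i,j$ and every oracle $Z$,
\[f_i\leqW^Z f_j\iff\Nash_{S_i}\leqW^Z\Nash_{S_j}.\]
\end{theorem}

It is the order that is copied here. The degree of $\Nash_{S_i}$ will usually differ from that of $f_i$.

A sentence in the language of ordered rings is \emph{computably true} if it has a computable realizer in the sense of function realizability, with variables ranging over $\R$. It is \emph{continuously true} if it has any realizer. We recall the clauses in Section \ref{sec:consequences}.

\begin{theorem}[Proven in Section \ref{sec:consequences}]\label{theo:tarski}
The set of computably true sentences of the ordered field $\R$ is many-one equivalent to true second-order arithmetic. So is the set of continuously true sentences.
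\end{theorem}

The proofs use games of the form $sM$, where the stake $s\ge0$ may be zero. At stake zero every strategy is optimal, so a reduction has to start answering before it learns anything about $M$. This forces it to send games without a common optimal strategy to games without a common optimal strategy. Hence a reduction behaves like a graph homomorphism. We construct games for which, conversely, every computable homomorphism gives a reduction. We then make homomorphisms behave like simulations between counter machines.

\section{Reductions as homomorphisms}
Subsection \ref{subsec:graphs} turns graphs into sets of games. Subsection \ref{subsec:systems} turns transition systems into graphs, and Subsection \ref{subsec:machines} turns counter machines into transition systems.

\subsection{From graphs to games}\label{subsec:graphs}

\begin{definition}
A \emph{sign graph} is a non-empty compact semialgebraic set $V\subseteq[-1,1]^D\times[-1,1]^{r\times D}$ such that $Au\ge0$ for all $(u,A)\in V$. Two vertices $(u,A)$ and $(u',A')$ are \emph{adjacent} if $Au'$ or $A'u$ has a negative entry.

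A \emph{homomorphism} is a total multivalued map $\phi:V\rightrightarrows V'$ such that for adjacent $v,w$, every element of $\phi(v)$ is adjacent to every element of $\phi(w)$.
\end{definition}

Sign graphs have no loops. Put $d=2D+3$. For $v=(u,A)$ and a \emph{label} $\lambda\in[0,1]$, define
\begin{equation}\label{eq:pB}
p(v,\lambda)=\frac{(\one+u,\ \one-u,\ \lambda,\ 1-\lambda,\ 0)}{2D+1}\in\Delta_d,\qquad
B(v)=(A,\ -A,\ 0,\ 0,\ \one)\in\R^{r\times d}.
\end{equation}
Then $B(v)\,p(v',\lambda')$ is a positive multiple of $Au'$, whatever the label is.

For $p,q\in\R^d$ let $p\odot q=\frac12(pq^T+qp^T)$. If $p,q\in\Delta_d$, we regard this matrix as an element of $\Delta_{d^2}$. Define the polytope
\[R(v,\lambda)=\{p(v,\lambda)\odot q\mid q\in\Delta_d,\ B(v)q\ge0\}.\]
It contains $p(v,\lambda)\odot p(v,\lambda)$.

\begin{lemma}\label{lem:pairs}
For $p,q\in\Delta_d$, the matrix $p\odot q$ determines the unordered pair $\{p,q\}$. The sets $R(v,\lambda)$ and $R(v',\lambda')$ are disjoint if and only if $v$ and $v'$ are adjacent.
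\end{lemma}
\begin{proof}
The quadratic form of $p\odot q$ is $\xi\mapsto\langle p,\xi\rangle\langle q,\xi\rangle$. Its linear factors are unique up to order and scaling. The scaling is fixed because both factors take the value $1$ at $\one$.

Write $p,B$ and $p',B'$ for the data of the two labelled vertices. If the vertices are not adjacent, then $p\odot p'$ lies in both sets. Conversely, let $p\odot q=p'\odot q'$ with $Bq\ge0$ and $B'q'\ge0$. Then either $p=p'$, or $q=p'$ and $q'=p$. In both cases $Bp'\ge0$ and $B'p\ge0$.
\end{proof}

Fix $(v,\lambda)$, and for a matrix $Y\in\Delta_{d^2}$ let $q(Y)=2Y\one-p$. The entries of $q(Y)$ sum to $1$, and $q(p\odot q)=q$. Hence
\[Y\in R(v,\lambda)\iff Y=p\odot q(Y),\quad q(Y)\ge0,\quad Bq(Y)\ge0 .\]
After splitting each equation into two inequalities, the right-hand side says that certain affine functions of $Y$ are non-negative. An affine function on $\Delta_{d^2}$ is the same thing as a column of a game with $d^2$ rows. Let $M(v,\lambda)$ be the game with these columns and some additional constant columns. Their values are $0$, $1$, and $1+\zeta$ for each coordinate $\zeta$ of $(v,\lambda)$. All entries of $M(v,\lambda)$ are polynomials in $(v,\lambda)$ with rational coefficients. Put
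\[S(V)=\{sM(v,\lambda)\mid v\in V,\ s,\lambda\in[0,1]\}.\]
This set is compact and semialgebraic.

\begin{lemma}\label{lem:games}
In every game in $S(V)$, the zero column is optimal for the column player. If $s>0$, the optimal row strategies of $sM(v,\lambda)$ form the set $R(v,\lambda)$. From the game we can compute $s$, and if $s>0$ also $(v,\lambda)$. Finally, $\Nash_{S(V)}\leqW\aouc$.
\end{lemma}
\begin{proof}
For $s>0$, the row strategies that guarantee at least $0$ form the non-empty set $R(v,\lambda)$. The zero column guarantees at most $0$. Thus the value is $0$, and the first two claims follow. The constant columns give the third claim.

For the last claim we use all-or-unique choice on $[0,1]^{d^2}$. We collapse the cube to $\{p\odot p\}$ if we ever see $s>0$. We return the point of $\Delta_{d^2}$ nearest to the answer, together with the zero column.
\end{proof}

In the next proof, the label of the new game stores a name of the old game. An optimal strategy of the new game then reveals two candidate labels, without telling us which one is ours. We have to produce a strategy that is correct in either case.

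\begin{proposition}\label{prop:homtored}
Let $V,V'$ be sign graphs, with $V$ effectively closed relative to $Z$. If there is a $Z$-computable homomorphism $\phi:V\rightrightarrows V'$, then $\Nash_{S(V)}\leqsW^Z\Nash_{S(V')}$.
\end{proposition}
\begin{proof}
All effectivity in this proof is relative to $Z$, and primed symbols refer to $V'$.

\emph{The inner map.} Let $Q=[-1,1]^D\times[-1,1]^{r\times D}\times[0,1]$. Signed-digit expansions give a total representation $\Cantor\to Q$ that is equivalent to the usual one. Identify $\Cantor$ with the middle-thirds set $C\subseteq[0,1]$, and extend this representation affinely over the gaps of $C$. We obtain a computable $\gamma:[0,1]\to Q$ such that from a point of $Q$ we can compute some preimage in $C$.

The set $C_V=C\cap\gamma^{-1}(V\times[0,1])$ is effectively closed. Each $\lambda\in C_V$ provides a name of a vertex $v_\lambda\in V$. Running the algorithm for $\phi$ on this name defines a single-valued computable function $\varphi:C_V\to V'$ with $\varphi(\lambda)\in\phi(v_\lambda)$.

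Given a non-zero game in $S(V)$, we compute $s>0$ and some $\lambda\in C_V$ such that the game is $sM(\gamma(\lambda))$. We output $sM'(\varphi(\lambda),\lambda)$. The zero game is sent to the zero game. This map is computable by Observation \ref{obs:damp}.

\emph{Decoding a factor.} For $a\in\Delta_{d'}$ let $\lambda(a)=\min\{1,(2D'+1)a_{2D'+1}\}$, so that $\lambda(p'(v',\lambda))=\lambda$. The formulas \eqref{eq:pB} make sense on all of $Q$. Let $\bar p(a)$ and $\bar B(a)$ be their values at $\gamma(\lambda(a))$. For $q\in\Delta_d$ put
\[\rho_a(q)=\frac{q+\kappa e_d}{1+\kappa},\qquad\text{where }\kappa=\max\{0,\ \max_l\,(-\bar B(a)q)_l\}\]
and $e_d$ is the last unit vector. The last column of $\bar B(a)$ is $\one$. Therefore $\bar B(a)\rho_a(q)\ge0$, and $\rho_a(q)=q$ whenever $\bar B(a)q\ge0$. All these maps are computable.

\emph{Combining the two factors.} The set
\[E=\{(p'(\varphi(\lambda),\lambda),\,b)\mid\lambda\in C_V,\ b\in\Delta_{d'},\ B'(\varphi(\lambda))\,b\ge0\}\]
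is effectively closed. Let $\chi\ge0$ be a computable function with zero set $E$.

Suppose that both $(a,b)$ and $(b,a)$ lie in $E$. Then $\varphi(\lambda(a))$ and $\varphi(\lambda(b))$ are not adjacent. As $\phi$ is a homomorphism, $v_{\lambda(a)}$ and $v_{\lambda(b)}$ are not adjacent either. Thus $\bar B(b)\bar p(a)\ge0$, and so
\begin{equation}\label{eq:agree}
\chi(a,b)=\chi(b,a)=0\quad\Longrightarrow\quad\rho_b(\bar p(a))=\bar p(a).
\end{equation}
Define $h:\Delta_{d'}\times\Delta_{d'}\to\Delta_d$ by
\[h(a,b)=\frac{\chi(b,a)\,\bar p(a)+\chi(a,b)\,\rho_b(\bar p(a))}{\chi(b,a)+\chi(a,b)},\]
and by $h(a,b)=\bar p(a)$ where the denominator vanishes.

This function is computable. To approximate it within $\varepsilon$, search for a confirmation that the denominator is positive or that $\|\rho_b(\bar p(a))-\bar p(a)\|<\varepsilon$. By \eqref{eq:agree} the search succeeds. In the first case use the formula, and in the second case use $\bar p(a)$.

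For $(a,b)\in E$ we have $h(a,b)=\bar p(a)$ and $h(b,a)=\rho_a(\bar p(b))$, again using \eqref{eq:agree} if the denominator vanishes. Consequently
\begin{equation}\label{eq:correct}
(a,b)\in E\quad\Longrightarrow\quad h(a,b)\odot h(b,a)\in R(\gamma(\lambda(a))).
\end{equation}

\emph{The outer map.} By Lemma \ref{lem:pairs}, the rule $H(a\odot b)=h(a,b)\odot h(b,a)$ defines a function on the set of all products $a\odot b$. Its domain and its graph are computable images of $\Delta_{d'}\times\Delta_{d'}$. By Fact \ref{fact:compact} it is computable and has a total computable extension. Composing with the nearest-point projection gives a computable extension $H:\Delta_{(d')^2}\to\Delta_{d^2}$.

Given an equilibrium with row strategy $Y'$, we return $H(Y')$ and the zero column. For the zero game every answer is correct. Otherwise $Y'\in R'(\varphi(\lambda),\lambda)$, so $Y'=a\odot b$ for some $(a,b)\in E$ with $\lambda(a)=\lambda$. The answer is then correct by \eqref{eq:correct}.
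\end{proof}

In the other direction, an arbitrary reduction gives approximate homomorphisms. We abbreviate $R(v,0)$ to $R(v)$.

\begin{proposition}\label{prop:extract}
Let $V,V'$ be sign graphs such that $V$ has an edge and $\Nash_{S(V)}\leqW^Z\Nash_{S(V')}$. There is a $Z$-computable procedure that takes $v\in V$ and a rational $\varepsilon>0$ and returns a game in $S(V')$, with the following property. If games returned for $(v,\varepsilon)$ and $(w,\varepsilon')$ have a common optimal row strategy, then $\dist(R(v),R(w))\le\varepsilon+\varepsilon'$.
\end{proposition}
\begin{proof}
Let $\Phi,\Psi$ witness the reduction, and let $o=(0,0,\ldots)$ be the constant name of the zero game. From $v$ and $L\in\N$ we can compute a name $\xi_{v,L}$ of a game $sM(v,0)$ with $s>0$ that agrees with $o$ in its first $L$ entries.

We claim that $\Phi(o)$ names the zero game. Otherwise $\Phi$ produces non-zero games on all names of instances that are close enough to $o$. From these games we can compute the equilibrium consisting of $p'\odot p'$ and the zero column. Applying $\Psi$ then solves $\Nash_{S(V)}$ continuously near $o$. Since $\xi_{v,L}\to o$ as $L\to\infty$, the row strategy produced at $o$ lies in every one of the closed sets $R(v)$. But two of these sets are disjoint. This proves the claim.

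Fix a computable surjection $\beta\mapsto Y_\beta$ from $\Cantor$ onto $\Delta_{(d')^2}$. Let $\nu_\beta$ be a name, computed from $\beta$, of the pair consisting of $Y_\beta$ and the zero column. By the claim, $\Psi(o,\nu_\beta)$ names a pair of strategies for every $\beta$. Let $y_\beta$ be its row strategy.

Given $\varepsilon$, compactness of $\Cantor$ lets us $Z$-compute an $L$ such that, for every $\beta$, the computation $\Psi(o,\nu_\beta)$ prints an approximation of guaranteed accuracy $\varepsilon/2$ after reading at most $L$ entries of $o$. We return the game named by $\Phi(\xi_{v,L})$.

If $Y_\beta$ is optimal in this game, then $\nu_\beta$ names an equilibrium of it. So $\Psi(\xi_{v,L},\nu_\beta)$ names a pair whose row strategy lies in $R(v)$. This computation prints the same approximation as $\Psi(o,\nu_\beta)$, and hence $\dist(y_\beta,R(v))\le\varepsilon$. The triangle inequality finishes the proof.
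\end{proof}

\subsection{From transition systems to graphs}\label{subsec:systems}
Our next step adds directions to the edges, and two kinds of marks to the vertices.

\begin{definition}\label{def:system}
A \emph{system} is a non-empty closed semialgebraic set $\Omega\subseteq\R^e\times(\R^e)^r\times\R^2$ of \emph{states} $\omega=(f,g_1,\ldots,g_r,\sigma_1,\sigma_2)$, in all of which the first coordinate of $f$ is $1$. We write $\omega\to\omega'$ if $\langle g_l,f'\rangle<0$ for some $l$. A state is \emph{initial} if $\sigma_1<0$, and \emph{flagged} if $\sigma_2<0$.

A \emph{run} is an infinite sequence $\omega_0\to\omega_1\to\cdots$ in which $\omega_0$ is both initial and flagged. A \emph{simulation} is a total multivalued map between systems that preserves arrows, initial states and flagged states, for all choices of values.
\end{definition}

Let $\Omega\subseteq\R^N$ be a system, and put
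\[W=\{s\omega/\|\omega\|^2\mid\omega\in\Omega,\ s\in[0,1]\}.\]
This is a semialgebraic subset of the unit ball. It is compact, because $\Omega$ is closed and $\omega/\|\omega\|^2\to0$ as $\|\omega\|\to\infty$. We define arrows and marks on $W$ by the same sign conditions as on $\Omega$. The point $0$ has no arrows or marks. Every other $w\in W$ is a positive multiple of the state $w/w_1$, and inherits its arrows and marks.

We now define a sign graph $V(\Omega)$ with $D=15+3N$. A vector $\xi\in\R^D$ has coordinates $\xi_c$ for $c\in\mathbb Z_{15}$, and three blocks of length $N$ indexed by $\tau\in\mathbb Z_3$. Let $\xi^\tau$ consist of the first $e$ coordinates of block $\tau$. We describe the rows of $A$ as linear forms in $\xi$, and pad with zero rows as needed. There are two kinds of vertices.
\begin{itemize}
\item For $c\in\mathbb Z_{15}$, the \emph{anchor} $c$ has the $c$-th unit vector as $u$. Its only form is $-\sum_{c'\notin\{c-1,c,c+1\}}\xi_{c'}$.
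\item For $\tau\in\mathbb Z_3$ and $w=(f,g_1,\ldots,g_r,\sigma_1,\sigma_2)\in W$, there is a vertex $(\tau,w)$ of \emph{type} $\tau$. Its vector $u$ is $w$ in block $\tau$ and zero elsewhere. Its forms are $-\sum_{c\equiv\tau\ (\mathrm{mod}\ 3)}\xi_c$ and $\langle g_l,\xi^{\tau+1}\rangle$ for $l\le r$. If $\tau=0$, it also has the forms $\sigma_1\xi_1$ and $\sigma_2\xi_4$.
\end{itemize}
Each form vanishes on the vector of its own vertex, so this is a sign graph. From a vertex we can compute its description as $c$ or $(\tau,w)$. The edges are exactly the following.
\begin{itemize}
\item The anchors form the complement of a cycle of length $15$.
\item Each $(\tau,w)$ is adjacent to the five anchors congruent to $\tau$ modulo $3$.
\item The vertex $(0,w)$ is adjacent to anchor $1$ if $w$ is initial, and to anchor $4$ if $w$ is flagged.
\item The vertex $(\tau,w)$ is adjacent to $(\tau+1,w')$ if $w\to w'$.
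\end{itemize}

Let $\Lambda$ be the countable graph consisting of the anchor graph and an infinite path $v_0,v_1,\ldots$. Each $v_n$ is also adjacent to the anchors congruent to $n$ modulo $3$, and $v_0$ is also adjacent to the anchors $1$ and $4$.

\begin{lemma}\label{lem:rigid}
Every graph homomorphism $\pi:\Lambda\to V(\Omega)$ fixes each anchor and sends $v_n$ to a vertex of type $n\bmod3$.
\end{lemma}
\begin{proof}
Let $U=\{0,1,3,4,6,9,12\}$. In $V(\Omega)$, the anchors adjacent to a given non-anchor lie in one residue class modulo $3$, or in $U$. A clique contains at most one of $0,1$ and at most one of $3,4$. So a clique with exactly one non-anchor has at most $6$ vertices. A clique with more non-anchors has at most three of them, and no anchors other than $1$ and $4$. On the other hand, each anchor $c$ lies in the clique $\{c,c+2,\ldots,c+12\}$ of size $7$. Hence $\pi$ sends anchors to anchors.

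Independent sets of anchors have at most two elements, so the anchor graph is not $7$-colourable. It becomes $7$-colourable when any vertex is deleted. Therefore $\pi$ is onto the anchors, and thus an automorphism of this finite graph. So $\pi$ acts as a rotation or reflection of the $15$-cycle, and it permutes the residue classes modulo $3$.

No anchor is adjacent to all members of a residue class. Thus no $\pi(v_n)$ is an anchor. The vertex $\pi(v_0)$ is adjacent to the seven anchors in $\pi(U)$, which forces $\pi(U)=U$. The residue classes meet $U$ in $5$, $2$ and $0$ elements, so $\pi$ preserves each class. It is therefore a rotation that preserves $\{1,4\}$, that is, the identity. Finally, only vertices of type $\tau$ are adjacent to all anchors congruent to $\tau$.
\end{proof}

We write $\Nash_\Omega$ for $\Nash_{S(V(\Omega))}$.

\begin{proposition}\label{prop:systems}
Let $\Omega,\Omega'$ be systems, with $V(\Omega)$ effectively closed relative to $Z$.
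\begin{enumerate}
\item If there is a $Z$-computable simulation $\Omega\rightrightarrows\Omega'$, then $\Nash_\Omega\leqsW^Z\Nash_{\Omega'}$.
\item Let $\Nash_\Omega\leqW^Z\Nash_{\Omega'}$ and $\ell\in\N$. If $\Omega$ has a $Z$-computable run that is flagged at time $3\ell$, then so does $\Omega'$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Send each anchor and each vertex $(\tau,0)$ to its namesake in $V(\Omega')$. For $w\ne0$, send $(\tau,w)$ to $(\tau,\|w\|\,\omega'/\|\omega'\|^2)$, where $\omega'$ is any value of the simulation at $w/w_1$. This preserves all four kinds of edges, and it is $Z$-computable by Observation \ref{obs:damp}. Now apply Proposition \ref{prop:homtored}.

(2) Let $(\omega_n)$ be the run, and let $\Lambda^+$ be $\Lambda$ with an edge added between $v_{3\ell}$ and anchor $4$. Interpret $v_n$ as the vertex $(n\bmod3,\ \omega_n/\|\omega_n\|^2)$ of $V(\Omega)$. Then every edge of $\Lambda^+$ is an edge of $V(\Omega)$.

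We can $Z$-compute positive rationals $\varepsilon_v$, for $v\in\Lambda^+$, such that
\[\varepsilon_v+\varepsilon_{v'}<\dist(R(v),R(v'))\qquad\text{for every edge $vv'$ of }\Lambda^+.\]
To see this, note that for $c\equiv\tau$ the compact set $\bigcup_{w\in W}R((\tau,w))$ is disjoint from $R(c)$. Only finitely many other edges of $\Lambda^+$ meet an anchor. So the distances along all edges at anchors have a common positive lower bound. Each $v_n$ lies on at most two further edges, and Fact \ref{fact:compact}(5) applies to those.

Apply Proposition \ref{prop:extract} to all pairs $(v,\varepsilon_v)$. Adjacent vertices receive games without a common optimal row strategy. Every vertex has a neighbour, so none of these games is zero. By Lemmas \ref{lem:pairs} and \ref{lem:games}, reading off their vertices gives a $Z$-computable graph homomorphism $\Lambda^+\to V(\Omega')$.

By Lemma \ref{lem:rigid}, this homomorphism fixes the anchors and sends $v_n$ to some $(n\bmod3,\,w'_n)$. The list of edges shows that $w'_n\to w'_{n+1}$ for all $n$, that $w'_0$ is initial and flagged, and that $w'_{3\ell}$ is flagged. In particular, all $w'_n$ are non-zero. Dividing each by its first coordinate gives the desired run.
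\end{proof}

\subsection{From counter machines to transition systems}\label{subsec:machines}
Fix a uniformly effectively closed family $(P_{ij})$. Choose uniformly decidable non-empty trees $T_{ij}\subseteq\N^{<\N}$ such that $P_{ij}$ is the set of infinite paths through $T_{ij}$.

We use non-deterministic counter machines in the following form. A configuration is a vector $c\in\N^k$ whose first coordinate is the current line of the program. There are finitely many instructions $\iota$, each consisting of a guard and a vector $u_\iota\in\mathbb Z^k$. The guard prescribes the line, and may require one counter to be zero or to be non-zero. If $c$ satisfies the guard, then $c\to c+u_\iota$ is a step. A counter is decremented only under the guard that it is non-zero. Such machines can evaluate every computable function \cite{minsky}.

One counter is a \emph{clock}, which starts at $0$ and is incremented by every instruction. Let $\st(j)$ be the starting configuration with $j$ in the input counter. We use the notation $\st(t)$ also for real $t$.

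Let each natural number code a pair, consisting of a finite sequence (its \emph{content}) and a number that serves only as padding. Thus each content has arbitrarily large codes. We fix a machine that behaves as follows on input $j$.

\medskip\noindent\emph{Prelude.} The machine counts up to an arbitrary number $h\geq 0$ in a loop of three lines. It then reaches a special line at time exactly $3h+3$. The starting line and this special line are the \emph{flagged} lines. Neither is visited twice.

\medskip\noindent\emph{Round $n$, for $n=0,1,\ldots$.} The round begins on the \emph{guessing line}. There the machine may either increment a counter and stay, or leave. In this way it guesses a number $a_n$. A terminating deterministic computation then checks the following conditions.
\begin{itemize}
\item The content of $a_0$ is a sequence $(i_0,\ldots,i_q)$ with $q\ge0$, $i_0=h$ and $i_q=j$.
\item The contents of $a_1,\ldots,a_n$ have length $q$. For $1\le l\le q$, their $l$-th entries form a node of $T_{i_{l-1}i_l}$.
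\end{itemize}
At the end of the round, designated counters hold $h$ and a code of $(a_0,\ldots,a_n)$. The machine halts if the check has failed, and begins the next round otherwise.

\medskip
A $Z$-computable computation on input $j$ that guesses $h$ and completes infinitely many rounds shows that $h\preceq_Zj$. For $h=j$ there is a computable such computation, with $q=0$.

Call a configuration \emph{looping} if it is on the guessing line or in the loop of the prelude. Let $\mathcal C_j$ be the set of configurations reachable from $\st(j)$. This set is decidable because of the clock. Each $c\in\mathcal C_j$ is reached by only one computation. Indeed, we can continue from $c$ to the end of a round, where the configuration records all choices made so far.

\begin{lemma}\label{lem:lockstep}
If $i\preceq_Zj$, then there is a $Z$-computable $\theta:\mathcal C_i\to\mathcal C_j$ that sends $\st(i)$ to $\st(j)$, steps to steps, and configurations on flagged lines to configurations on flagged lines, and that satisfies:
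\begin{itemize}
\item[$(*)$] If $c_0\to c_1\to\cdots$ is an infinite path in $\mathcal C_i$ and all $\theta(c_n)$ are looping, then all $c_n$ are looping.
\end{itemize}
\end{lemma}
\begin{proof}
The identity has these properties, and they are preserved under composition. So we may assume that there is a $Z$-computable $\alpha\in P_{ij}$. We let a \emph{follower} on input $j$ make one step for each step of a \emph{leader} on input $i$. During the prelude, the follower copies the leader.

Suppose that the leader finishes its round $n$, having guessed $a_n$ and having used $d_n$ steps in that round. Append $j$ to the content of $a_n$ if $n=0$, and append $\alpha(n-1)$ otherwise. Let $a'_n$ be the least code for the result with $a'_n>d_n$. If $(a_0,\ldots,a_n)$ passes the leader's check, then $(a'_0,\ldots,a'_n)$ passes the follower's check.

In its own round $n$, the follower keeps incrementing until the leader has finished round $n$ and the follower's counter has reached $a'_n$. By induction, the follower begins round $n$ no earlier than the leader. When the leader finishes that round, the follower has therefore made at most $d_n<a'_n$ increments in it. So the follower guesses exactly $a'_n$, and finishes the round later than the leader. In particular, it does not halt while the leader is still moving.

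The follower's configuration depends only on the leader's computation so far. It therefore depends only on the leader's current configuration $c$, and we call it $\theta(c)$.

Only $(*)$ remains to be checked. If all $\theta(c_n)$ are looping, the follower stays in one loop forever. If this is the loop of the prelude, the leader does the same. If it is the loop of some round, then the leader has begun that round by the time of $c_0$ and never finishes it. So the leader stays on the guessing line.
\end{proof}

Arrows in a system are given by strict inequalities, so a system can execute the machine only approximately. We control the errors by a shrinking tolerance $\eta$. A budget $b$ prevents the machine from looping forever. An extra state $\top$ will absorb the states that do not resemble any reachable configuration.

The \emph{relaxed guard} of an instruction is obtained by replacing $x_1=\ell$ with $|x_1-\ell|<\frac12$, a zero test with $x_l<\frac12$, and a non-zero test with $x_l>\frac12$. Let $\kappa_\iota=1$ if the line of $\iota$ is looping, and $\kappa_\iota=0$ otherwise.

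\begin{definition}
For $t,\delta\in\R$, the states of $\Omega(t,\delta)$ are $\top$ and all triples $(x,\eta,b)\in\R^k\times(0,\infty)\times[1,\infty)$. There is an arrow from $\top$ to every state. The only other arrows are $(x,\eta,b)\to(x',\eta',b')$ where, for some instruction $\iota$, the vector $x$ satisfies the relaxed guard of $\iota$ and
\begin{equation}\label{eq:step}
\frac{\|x'-x-u_\iota\|^2+4(\eta')^2}{\eta^2}+\kappa_\iota\,\frac{2b'}{b}<1 .
\end{equation}
The initial states are the triples with $\|x-\st(t)\|^2+\eta^2<\delta^2$. The flagged states are $\top$ and the triples with $|x_1-\ell|<\frac12$ for some flagged line $\ell$.
\end{definition}

To present this as a system in the sense of Definition \ref{def:system}, put
\[f(x,\eta,b)=(1,1,x,\|x\|^2,\eta^2,\eta^{-1},b),\qquad f(\top)=(1,0,\ldots,0).\]
For each $\iota$, take a continuous piecewise linear function $\chi_\iota(x)\ge0$ with rational data that is positive exactly on the relaxed guard. Subtract $1$ from the left-hand side of \eqref{eq:step} and multiply by $\chi_\iota(x)$. The result is a linear form in $f(x',\eta',b')$, which we write without using the first coordinate. Let $g_\iota(x,\eta,b)$ be its coefficient vector, and let $g_\iota(\top)=(-1,0,\ldots,0)$. On triples put
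\[\sigma_1=\|x-\st(t)\|^2+\eta^2-\delta^2,\qquad \sigma_2=\min_{\ell\text{ flagged}}|x_1-\ell|-\tfrac12,\]
and at $\top$ put $(\sigma_1,\sigma_2)=(1,-1)$.

The map $f$ is a homeomorphism onto a closed set, and the other components are continuous. So the resulting set of tuples is closed. It is $\Q$-semialgebraic jointly in the state and in $(t,\delta)$. Given $(t,\delta)$, we can translate computably between the two descriptions of a state.

We say that $(t,\delta)$ \emph{represents} $j\in\N$ if $\delta>0$ and $|t-j|+5\delta\le\frac12$.

\begin{lemma}\label{lem:shadow}
Let $(t,\delta)$ represent $j$.
\begin{enumerate}
\item Every initial state $(x,\eta,b)$ satisfies $\|x-\st(j)\|+4\eta<\frac12$.
\item Let $c\in\mathcal C_j$ with $\|x-c\|+3\eta<\frac12$, and let $(x,\eta,b)\to(x',\eta',b')$. Then there is a step $c\to c'$ with $\|x'-c'\|+4\eta'<\frac12$. If $c$ is looping, then $b'<b/2$.
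\end{enumerate}
\end{lemma}
\begin{proof}
For (1), we have $\|x-\st(j)\|<|t-j|+\delta$ and $\eta<\delta$.

For (2), let $\iota$ witness the arrow. Since $\|x-c\|<\frac12$ and $x$ satisfies the relaxed guard, $c$ satisfies the exact guard. Put $c'=c+u_\iota$. By \eqref{eq:step} we have $\|x'-x-u_\iota\|<\eta$ and $\eta'<\eta/2$. Hence $\|x'-c'\|+4\eta'<\|x-c\|+3\eta<\frac12$. The claim about $b'$ also follows from \eqref{eq:step}.
\end{proof}

\begin{proposition}\label{prop:machine}
Let $(t,\delta)$ represent $i$ and let $(t',\delta')$ represent $j$. Put $\Omega=\Omega(t,\delta)$ and $\Omega'=\Omega(t',\delta')$. Suppose that $Z$ computes these four parameters and that $V(\Omega)$ is effectively closed relative to $Z$. Then
\[\Nash_\Omega\leqW^Z\Nash_{\Omega'}\iff\Nash_\Omega\leqsW^Z\Nash_{\Omega'}\iff i\preceq_Zj .\]
\end{proposition}
\begin{proof}
\emph{Suppose that $\Nash_\Omega\leqW^Z\Nash_{\Omega'}$.} Let $(c_n)$ be a computable computation on input $i$ that guesses $h=i$ and completes infinitely many rounds. Let $\ell_n\geq 0$ be least such that $c_{n+\ell_n}$ is not looping. Consider the states
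\[\omega_n=\big(c_n+\st(t)-\st(i),\ \ \delta\,4^{-1-n},\ \ 4^{\ell_n}\big).\]
The relevant relaxed guards hold because $|t-i|<\frac12$, and the left-hand side of \eqref{eq:step} is at most $\frac14+\frac12$. So these states form a $Z$-computable run of $\Omega$, which is flagged at time $3i+3$.

By Proposition \ref{prop:systems}(2), $\Omega'$ has such a run too. It starts in a triple, and hence consists of triples. By Lemma \ref{lem:shadow}, rounding gives an infinite $Z$-computable computation on input $j$. This computation is on a flagged line at time $3i+3$, so it guesses $h=i$. It cannot stay in a loop forever, because the budget is at least $1$ and is more than halved at each looping step. Thus it completes infinitely many rounds, and $i\preceq_Zj$.

\medskip
\emph{Suppose that $i\preceq_Zj$.} By Proposition \ref{prop:systems}(1), it suffices to find a $Z$-computable simulation. Take $\theta$ from Lemma \ref{lem:lockstep}. We first determine how much budget the image of a state needs.

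For $\mu\in\N$, call a path $c_0\to\cdots\to c_\ell$ in $\mathcal C_i$ \emph{$\mu$-good} if
\begin{itemize}
\item $\theta(c_0),\ldots,\theta(c_{\ell-1})$ are all looping, and
\item either $\ell\le\mu$, or one of $c_0,\ldots,c_\mu$ is not looping.
\end{itemize}
The $\mu$-good paths starting at $c$ form a finitely branching tree. By $(*)$ it has no infinite branch. So it is finite, and its height $\rk(c,\mu)$ is $Z$-computable. This height is non-decreasing in $\mu$.

Let $c\to c'$ be a step such that $\theta(c)$ is looping. Prefixing $c$ to a $\mu$-good path from $c'$ gives a $(\mu+1)$-good path. If $c$ is not looping, it even gives a $0$-good path. Hence
\begin{equation}\label{eq:rank}
\rk(c,\mu+1)\ge1+\rk(c',\mu),\qquad\text{and}\qquad\rk(c,0)\ge1+\rk(c',\mu)\ \text{ if $c$ is not looping}.
\end{equation}
Extend $\rk(c,\cdot)$ to real $\mu\ge0$ by linear interpolation. Monotonicity and \eqref{eq:rank} remain valid.

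The simulation has two kinds of values.
\begin{itemize}
\item[(a)] The state $\top$ is a value at $\top$, and at every triple with $\dist(x,\mathcal C_i)+4\eta>\frac12$.
\item[(b)] Suppose that $\|x-c\|+3\eta<\frac12$ for some $c\in\mathcal C_i$, which is then unique. Then a value at $(x,\eta,b)$ is
\[\big(\theta(c)+\st(t')-\st(j),\ \ \delta'\,4^{-1-\mathrm{clock}(c)},\ \ 4^{\rk(c,\log_2b)}\big).\]
\end{itemize}
Since $\eta>0$, every triple meets at least one of the two conditions. Both are semidecidable, because $\mathcal C_i$ is a decidable set of integer vectors. So this multivalued map is total and $Z$-computable.

By Lemma \ref{lem:shadow}(1), an initial state has only the value (b), with $c=\st(i)$. That value is initial. If a flagged triple has a value (b), then $c$ is on a flagged line, and so is $\theta(c)$. As $\top$ is flagged too, flagged states are preserved.

Finally, consider an arrow. If the value chosen at its source is $\top$, there is nothing to check. Otherwise the arrow is $(x,\eta,b)\to(x',\eta',b')$, and the source has the value (b) for some $c$. By Lemma \ref{lem:shadow}(2), the target has only the value (b), for some $c'$ with $c\to c'$.

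Let $\iota$ be an instruction performing the step $\theta(c)\to\theta(c')$. Its relaxed guard holds at the image of the source, because $|t'-j|<\frac12$. For the two images, the first summand in \eqref{eq:step} equals $\frac14$. If $\kappa_\iota=0$, we are done. Otherwise $\theta(c)$ is looping, and we claim that
\[\rk(c,\log_2b)\ge1+\rk(c',\log_2b').\]
If $c$ is looping, this follows from $\log_2b>1+\log_2b'$ and the first part of \eqref{eq:rank}. If $c$ is not looping, it follows from the second part. Thus the second summand in \eqref{eq:step} is at most $\frac12$, and the arrow is preserved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Put $S_i=S(V(\Omega(i,\frac1{10})))$. This is a computable sequence of classes of one common size. As the parameters are rational, every oracle satisfies the assumptions of Proposition \ref{prop:machine}. That proposition gives the equivalences, and Lemma \ref{lem:games} gives the reduction to $\aouc$.

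To make the size independent of the family, take an effective enumeration $(P^e_{ij})$ of all uniformly effectively closed families. Apply the construction once, to the index set $\N\times\N$. Assign $P^e_{ij}$ to the pair $((e,i),(e,j))$, and the empty set to pairs whose first components differ. The classes indexed by $(e,0),(e,1),\ldots$ then realize the $e$-th family.
\end{proof}

\section{A remark and an open question}
The classes in Theorem \ref{theo:main} are built for the purpose. Their size depends on a universal counter machine, and we have not tried to make it small. The theorem rules out a general method for comparing semialgebraic problems. It does not decide any particular comparison between natural problems, such as those raised in \cite{crook}.

The construction uses non-linear constraints on the payoffs. Many familiar families of games, such as symmetric games or polymatrix games with bounded payoffs, are described by linear constraints.

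\begin{question}
Is $\Nash_S\leqW\Nash_{S'}$ decidable when $S$ and $S'$ are rational polytopes of zero-sum games? Does it agree with continuous reducibility in that case?
\end{question}

\section{Consequences of the Construction}\label{sec:consequences}
We first prove the converse to Theorem \ref{theo:main}.

\begin{lemma}\label{lem:upper}
Let $(f_i)$ be a uniformly effectively compact sequence of problems. There are uniformly effectively closed sets $P_{ij}\subseteq\Baire$ such that, for every $Z$, we have $f_i\leqW^Zf_j$ if and only if $P_{ij}$ has a $Z$-computable element.
\end{lemma}
\begin{proof}
Use the signed-digit representation $\Cantor\to[-1,1]^\N$. The domains of the $f_i$ are projections of their graphs, and hence uniformly effectively closed. A pair of codes for partial continuous maps $\Phi,\Psi$ witnesses a reduction if and only if the following hold for all $\xi,\nu\in\Cantor$.
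\begin{enumerate}
\item If $\xi$ names a point of $\dom f_i$, then $\Phi(\xi)$ is infinite, and no finite part of it refutes membership in $\dom f_j$.
\item If in addition no finite part of $(\Phi(\xi),\nu)$ refutes membership in the graph of $f_j$, then $\Psi(\xi,\nu)$ is infinite, and no finite part of $(\xi,\Psi(\xi,\nu))$ refutes membership in the graph of $f_i$.
\end{enumerate}
Both implications have $\Pi^0_1$ premises and $\Pi^0_2$ conclusions. Universal quantification over $\Cantor$ preserves $\Pi^0_2$. So the set of witnesses has the form $\{\beta\mid\forall a\,\exists b\ Q_{ij}(\beta,a,b)\}$ with $Q_{ij}$ uniformly decidable. Let $P_{ij}$ consist of the pairs $(\beta,\alpha)$ such that $Q_{ij}(\beta,a,\alpha(a))$ holds for all $a$. From a witness $\beta$ we can compute a suitable $\alpha$ by search, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:universal}]
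Apply Theorem \ref{theo:main} to the sets from Lemma \ref{lem:upper}. Taking the reflexive and transitive closure changes nothing, since $\leqW^Z$ is a preorder.
\end{proof}

A preorder on a decidable set of finite objects is \emph{universal} for a pointclass if it belongs to the pointclass, and every preorder on $\N$ in the pointclass is its pullback along a computable map.

\begin{corollary}\label{cor:complete}
Let $m,n$ be as in Theorem \ref{theo:main}. On classes of $m\times n$ zero-sum games, the relation $\Nash_S\leqW\Nash_{S'}$ is a universal $\Sigma^0_3$ preorder. Continuous reducibility is a universal $\Sigma^1_1$ preorder. In particular, these relations are $\Sigma^0_3$-complete and $\Sigma^1_1$-complete, respectively.
\end{corollary}
\begin{proof}
After rescaling the payoffs, the problems $\Nash_S$ are uniformly effectively compact. For an effectively closed subset of $\Baire$, having a computable element is $\Sigma^0_3$ and being non-empty is $\Sigma^1_1$. So Lemma \ref{lem:upper} gives the upper bounds.

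Given a preorder defined by $\exists a\,\forall b\,\exists c\ Q(i,j,a,b,c)$ with $Q$ decidable, let
\[P_{ij}=\{\alpha\mid\forall b\ Q(i,j,\alpha(0),b,\alpha(b+1))\}.\]
This set has a computable element if and only if $(i,j)$ belongs to the preorder. Given a $\Sigma^1_1$ preorder, Kleene's normal form provides sets $P_{ij}$ that are non-empty exactly for its pairs. In both cases, apply Theorem \ref{theo:main}.

For completeness, note that any set $X$ is coded by the preorder whose only non-trivial pairs are $(2e,2e+1)$ with $e\in X$.
\end{proof}

Thus neither the reductions nor the separations between classes can be enumerated, and no sound computably axiomatized theory settles all of them.

Separations in this part of the Weihrauch lattice are usually proved by continuity arguments, which work relative to every oracle. The next corollary shows that such arguments do not always suffice, even for deciding whether a known reduction is strict.

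\begin{corollary}\label{cor:oracles}
For every effectively closed $P\subseteq\Baire$ there are classes $S,S'$ such that $\Nash_{S'}\leqW\Nash_S$, while $\Nash_S\leqW^Z\Nash_{S'}$ holds exactly if $Z$ computes an element of $P$. In particular:
\begin{enumerate}
\item There are two classes whose equilibrium problems are equivalent relative to exactly those oracles that compute the halting problem.
\item There are two classes whose equilibrium problems are continuously equivalent, but not equivalent relative to any hyperarithmetical oracle.
\end{enumerate}
\end{corollary}
\begin{proof}
In Theorem \ref{theo:main}, take $P_{01}=P$, $P_{10}=\Baire$, and all other sets empty.

For (1), let $P$ consist of those $\alpha$ such that, for every $e$, the $e$-th Turing machine halts within $\alpha(e)$ steps or not at all. For (2), use Kleene's computable tree that has infinite paths but no hyperarithmetical ones \cite[Chapter 16]{rogers}.
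\end{proof}

We finally turn to the computable content of Tarski's theorem. We use function realizability \cite{kv} over the represented space $\R$; see \cite{lietz} for its relation to computable analysis. Each formula with real parameters has a set of \emph{realizers} in $\Baire$, defined as follows.
\begin{itemize}
\item A true atomic formula is realized by everything, and a false one by nothing.
\item A realizer of a conjunction is a pair of realizers of the conjuncts. A realizer of a disjunction selects a disjunct and realizes it.
\item A realizer of $\exists x\,\psi(x)$ consists of a name of some real $x$ and a realizer of $\psi(x)$.
\item A realizer of $\forall x\,\psi(x)$ codes a partial continuous map that sends each name of each real $x$ to a realizer of $\psi(x)$.
\item A realizer of $\psi\to\psi'$ codes a partial continuous map that sends realizers of $\psi$ to realizers of $\psi'$.
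\end{itemize}
Negation is implication to $0=1$. Thus $\neg\psi$ is realized by everything if $\psi$ has no realizer, and by nothing otherwise.

Call a formula \emph{negative} if it is built from atomic formulas by $\neg$, $\wedge$ and $\forall$. Every formula is classically equivalent to a negative one. An induction shows that a negative formula has no realizer when it is false, and has a fixed computable realizer whenever it is true. About atomic formulas, this induction uses only that each is realized by everything or by nothing.

\begin{proof}[Proof of Theorem \ref{theo:tarski}]
The clauses above translate both notions of truth effectively into second-order arithmetic. This gives the upper bounds.

For the lower bounds, let $P_{ij}=\Baire$ if $i\equiv j\pmod2$, and $P_{ij}=\emptyset$ otherwise. Form the sets $S_{t,\delta}=S(V(\Omega(t,\delta)))$ for this family, and let $S=S_{0,1/10}$. Express the conditions $M\in S$ and $M'\in S_{t,\delta}$ by negative formulas, the latter with $t,\delta$ as free variables. Let $\mathrm{Eq}(M,y)$ be a negative formula saying that $y$ is a Nash equilibrium of $M$. Let $\mathrm{Red}(t,\delta)$ be the formula
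\[\forall M\,\Big(M\in S\to\exists M'\,\big(M'\in S_{t,\delta}\wedge\forall y'\,(\mathrm{Eq}(M',y')\to\exists y\ \mathrm{Eq}(M,y))\big)\Big).\]
The negative subformulas have fixed realizers whenever they are true. Hence, by currying, realizers of $\mathrm{Red}(t,\delta)$ and pairs $\Phi,\Psi$ reducing $\Nash_S$ to $\Nash_{S_{t,\delta}}$ can be obtained from each other. This is the correspondence between instance reducibility and Weihrauch reducibility described by Bauer \cite{bauer}.

Let $X\subseteq\R^2$ be the set of those $(t,\delta)$ for which there is no continuous reduction. The formula $\neg\mathrm{Red}(t,\delta)$ is realized by everything on $X$, and by nothing outside $X$. So it behaves like an atomic formula for $X$. Given a sentence about the structure $(\R,+,\cdot,<,X)$, write it in negative form and replace $X$ by $\neg\mathrm{Red}$. The result is a sentence in the language of ordered rings. It is computably true if the original sentence is true, and it has no realizer if the original sentence is false.

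It remains to show that $(\R,+,\cdot,<,X)$ defines $\N$. The set
\[F=\{t\mid(t,\delta)\in X\text{ for all sufficiently small }\delta>0\}\]
is definable in it. Let $j\in\N$ and $|t-j|<\frac12$. Then $(t,\delta)$ represents $j$ for all small $\delta>0$, and all sufficiently strong oracles satisfy the assumptions of Proposition \ref{prop:machine}. Hence $t\in F$ if and only if $j$ is odd. The positive boundary points of $F$ are therefore exactly the numbers $j+\frac12$ with $j\in\N$. So $\N$ is definable.

The real field with a predicate for $\N$ interprets true second-order arithmetic, by coding sets of natural numbers in the digits of reals. This completes the proof.
\end{proof}

In particular, no effective procedure converts every sentence about the real field into a quantifier-free sentence with the same computable truth value. The parts of cylindrical algebraic decomposition that Crook and Pauly made effective cannot be completed to a decision method for computable real algebra.

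\end{document}
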